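# What a Committed Human-Power Maximizer Does: Goal Inference, Obedience, and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Heitzig and Potham propose that an AI system should maximize a fair long-term aggregate of human power, and hypothesize that this goal-agnostic objective makes it both useful and safe. We analyze the recursive version of the objective in arbitrary finite, fully observed worlds, for a system that can commit to a history-dependent policy.

We prove that every maximizer acts on a Bayesian filter over human goals. Suppose a persistently pursued goal shows in a human's behavior at a rate above an explicit threshold. Then, after a delay logarithmic in population size and planning horizon, the maximizer serves that goal almost as well as an assistant who was told it. The threshold and the leading constant are sharp. As long as the requested outcome remains attainable, this covers the system's own shutdown, but equally the permanent disempowerment of all other humans.

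We trace the danger to the way the objective averages over goals, and we change that average. Under the repaired objective, maximizers have a guaranteed success rate whenever some policy has one, and each decision gives up only a bounded amount of long-term power for ordinary goals. They still follow a legible, persistent shutdown request as long as shutdown remains possible.

## 1 Introduction

An AI system that keeps humans able to reach many goals might help them without finding out what they want. This idea underlies assistance by empowerment [Klyubin et al., 2005; Salge and Polani, 2017; Myers et al., 2024]. Heitzig and Potham [2026], HP below, develop it into an axiomatically derived objective $L$ for whole populations. They hypothesize that such an objective suffices for useful and safe behavior, with obedience and corrigibility emerging from it. Their formal evidence comes from small example games.

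The hypothesis faces a basic difficulty. Carrying out an order often uses up options, and $L$ rewards keeping them. Why would the system ever do something irreversible because a human asks? The answer we find is that it was rewarded *earlier* for the human's ability to get that order carried out. Under commitment these rewards accumulate, at a rate set by the statistical evidence that the human means it.

**Related work.** Assistance games start from a prior over the human's objective [Hadfield-Menell et al., 2016]. They yield deference in the off-switch game [Hadfield-Menell et al., 2017], though not robustly under misspecification [Carey, 2018]. Nayebi [2025] obtains corrigibility in the sense of Soares et al. [2015] from separate, lexicographically ordered utilities. Our shutdown guarantee is narrower, but comes from a single power objective.

Ruiz-Serra et al. [2026] show that HP's individual power, for a fixed Markov robot policy, gives a lower bound on the information a trajectory reveals about the goal. We study what the optimal robot does with that information. Yang et al. [2025] find experimentally that empowering one person can disempower a bystander. In our examples the bystanders are part of the objective.

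Several of our tools are borrowed. The gap between committed and step-by-step optimization is due to Kydland and Prescott [1977]. Carrying past multipliers as a state variable is the method of Marcet and Marimon [2019]. Welfare weights that move with likelihood ratios appear in Blume and Easley [2006]. Our weight recursion is a weighted form of the change-detection statistic of Shiryaev [1963] and Roberts [1966].

**Contribution.** First, we show that every committed maximizer of $L$ performs Bayesian goal inference, with a prior generated by its own capabilities. By contrast, HP's backward-induction policy ignores messages that have no physical effect.

Second, we prove an obedience theorem for all finite worlds. Suppose a goal is legible at a rate of $D>\zeta\ln(1/\gamma_h)$ nats per step, where $\zeta$ and $\gamma_h$ are HP's reliability and human discounting parameters. With $n$ humans and robot discount factor $\gamma_r$, the goal is served almost optimally after about
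$$\frac{\ln\big(n/(1-\gamma_r)\big)}{D-\zeta\ln(1/\gamma_h)}$$
steps. This is sharp, and it holds whatever the goal costs other people.

Finally, we modify the objective and prove guarantees of usefulness, bounded sacrifice, and shutdown that hold together.

Section 2 contains the general results, Section 3 their consequences and the repair, and Section 4 their limits. Proofs are collected in Appendix A.

## 2 Maximizing Long-Term Human Power

**Framework.** A ***robot*** $r$ and $n$ ***humans*** act simultaneously in a stochastic game form with finite state set $\mathcal S$ and finite action sets. Terminal states are absorbing and time runs forever, as in HP's pause-button example.

Each human $h$ has a set $\mathcal G_h$ of at most $m$ ***goals*** $g\subseteq\mathcal S$ that covers $\mathcal S$, and a ***behavior model*** $\pi_h(a\mid s,g)$. We also call the pair $i=(h,g)$ a goal. A ***history*** $x_t$ lists the states $s_0,\dots,s_t$ and everything done between them. We assume the following.

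**(M1)** Commitment: The robot chooses a policy that maps histories to lotteries over *moves*. A move is an action together with a natural number, its *note*. Notes are recorded in the history and have no other effect. They let $r$ remember its coin tosses.

**(M2)** Prediction: When no particular goal of $h$ is assumed, $h$ acts according to a given prediction $\bar\pi_h(a\mid x)$. It depends neither on notes nor on the robot's policy, and it gives positive probability to every action that is possible under some goal. Humans randomize independently.

HP's prediction is ***uniform averaging***, $\bar\pi_h(a\mid x_t)=|\mathcal G_h|^{-1}\sum_g\pi_h(a\mid s_t,g)$. It treats goals as drawn afresh at each step [Heitzig and Potham, 2025].

Given a policy, let $\mathbb P_0$ be the law of the history when all humans act as predicted. Under $\mathbb P_i$, human $h$ instead follows $\pi_h(\cdot\mid s,g)$ throughout. Under $\mathbb P_{v,i}$, the process follows $\mathbb P_0$ before time $v$ and $\mathbb P_i$ from then on.

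**Task.** Fix $\gamma_h,\gamma_r\in(0,1)$, $\zeta>1$ and $\xi,\eta>0$, and put $\ell=\ln(1/\gamma_h)$. We take HP's uncertainty aversion to be $\rho=1$, their recursive case. Table 1 restates their metrics on histories.

---

$$C_i(x_t)=1_{s_t\in g}+1_{s_t\notin g}\,\gamma_h\,\mathbb E_i[C_i(x_{t+1})\mid x_t],\tag{1}$$

$$W_h(x)=\sum_{g\in\mathcal G_h}C_{(h,g)}(x)^\zeta,\qquad u(x)=\Big(\frac1n\sum_hW_h(x)^{-\xi}\Big)^\eta,\tag{2}$$

$$U(x_t)=\mathbb E_0\Big[\sum_{v>t}\gamma_r^{v-t}u(x_v)\,\Big|\,x_t\Big],\qquad J=(1-\gamma_r)\big(u(x_0)+U(x_0)\big).\tag{3}$$

*Table 1: Capability $C_i$, individual power $\log_2W_h$, present disempowerment $u$, and future disempowerment $U$. HP's long-term power is $L=-\log_2J$, up to an additive constant.*

---

We want to describe the ***maximizers*** of $L$ over all policies, which exist by Appendix A.1. An ***$\epsilon$-maximizer*** comes within $\epsilon$ bits of the maximum.

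Coverage gives $W_h\in[1,m]$, hence $u\in[m^{-\xi\eta},1]$. On this range, differentiation gives
$$\frac{k_-}{n}\le-\frac{\partial u}{\partial W_h}\le\frac{k_+}{n},\qquad k_-=\xi\eta\,m^{-1-\xi\max(\eta,1)},\quad k_+=\xi\eta\,m^{\xi\max(1-\eta,0)}.\tag{4}$$

### 2.1 The Role of Commitment

HP compute a policy by backward induction, weighting each action by the value of $L$ at its successor states. They also argue that the robot will make commitments when it can. The two procedures lead to different behavior.

**Proposition 1.** *Assume a finite horizon, uniform averaging, and states $s=(z,w)$, where $w$ records the humans' messages. Assume that termination, goals, action sets and human behavior depend only on $z$. Assume also that the law of the next $z$ depends only on $z$ and on the actions apart from the messages. Then HP's backward-induction policy does not depend on $w$.*

For example, let $r$ be able to carry a single human to any of $m$ rooms in one step, while the human can only name the room they want. Backward induction leaves the human with $W_h\le1/(1-\gamma_h^\zeta)$. Following orders gives $W_h\ge m\gamma_h^{2\zeta}$ whenever two steps remain. A robot that can bind itself, and that optimizes its choice of commitment, selects a maximizer instead.

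### 2.2 Implicit Goal Inference

Fix a policy. For each goal $i=(h,g)$, define the marginal value of its capability,
$$c_i(x)=-\frac{\partial u}{\partial W_h}(x)\;\zeta\,C_i(x)^{\zeta-1}\in[0,\zeta k_+/n].$$
Define ***weights*** by $\lambda_i(x_0)=c_i(x_0)$ and
$$\lambda_i(x_{t+1})=c_i(x_{t+1})+1_{s_t\notin g}\,\frac{\gamma_h}{\gamma_r}\,\frac{\pi_h(a_{h,t}\mid s_t,g)}{\bar\pi_h(a_{h,t}\mid x_t)}\,\lambda_i(x_t).\tag{5}$$

**Proposition 2.** *Consider a maximizer and a history $x$ with $\mathbb P_0(x)>0$. With the weights held fixed, the maximizer's continuation from $x$ maximizes*
$$\sum_i\lambda_i(x)\,C_i(x)-U(x)\tag{6}$$
*over all continuations. So does each move it uses at $x$ with positive probability, followed by that move's continuation.*

Unrolling (5) gives
$$\gamma_r^t\,\mathbb P_0(x_t)\,\lambda_i(x_t)=\sum_{v\le t}\gamma_r^v\,c_i(x_v)\,\gamma_h^{t-v}\,1_{s_v,\dots,s_{t-1}\notin g}\;\mathbb P_{v,i}(x_t).\tag{7}$$
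Each summand is a prior weight times the likelihood of the hypothesis that $h$ adopted $g$ at time $v$ and still holds it. Thus $\lambda$ is an unnormalized Bayesian posterior over goals, and the first term of (6) is the objective of an assistance game. Although no belief about actual goals was supplied, every maximizer acts on one.

### 2.3 Following Persistent Goals

Let $V_i(x)$ be the largest value of $C_i(x)$ over all continuations. This is what an assistant achieves who knows $i$ and cares about nothing else. The robot's ***regret*** is $R_i(x)=V_i(x)-C_i(x)$.

Let $\tau$ be the first time with $s_\tau\in g$. We call $i$ ***open*** at $x_t$ if $\tau>t$ and $V_i(x_t)>0$. The robot can serve a goal selectively only if behavior reveals it, so we use this condition:

**(D)** $D$-Legibility: Whenever $i$ is open at $x_t$, we have $D_{KL}\big(\pi_h(\cdot\mid s_t,g)\,\|\,q\big)\ge D$ for every $q$ in the convex hull of $\bar\pi_h(\cdot\mid x_t)$ and the $\pi_h(\cdot\mid s_t,g')$ with $g'\ne g$.

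For instance, if $h$ truthfully names their goal at every step besides acting, then under uniform averaging each of their goals is $(\ln|\mathcal G_h|)$-legible. Put
$$N=\frac{1+\zeta mk_+}{k_-}\cdot\frac{n}{1-\gamma_r}.$$

**Proposition 3 (Obedience).** *Let $i$ be $D$-legible and let $\zeta\ell<b<D$. There is $c>0$, depending only on $b$, $D$ and the smallest positive probability in $\pi_h(\cdot\mid\cdot,g)$, such that every $\epsilon$-maximizer satisfies, for all $t\ge1$,*
$$\mathbb E_i[R_i(x_t);\,\tau>t]\le\big(Ne^{-(b-\zeta\ell)t}\big)^{1/\zeta}+e^{-ct}+\gamma_h^{-t}(N\epsilon)^{1/\zeta}.\tag{8}$$

The bound does not otherwise depend on the number of states or on the dynamics. In particular, it does not depend on how much power attaining $g$ destroys. For $\gamma_h=0.99$ and $\zeta=2$, the threshold $\zeta\ell$ is about $0.02$ nats per step. The proposition also holds for every $\rho>0$, with a different constant factor in $N$.

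Call $i$ a ***standing option*** if $V_i(x)\ge v_0$ at all histories, for some $v_0>0$. Put
$$t_0=\Big\lceil\frac{\ln N}{b-\zeta\ell}\Big\rceil,\qquad B=\frac1{1-e^{-(b-\zeta\ell)/\zeta}}+\frac1{1-e^{-c}}.$$

**Corollary 3.1.** *Under the same assumptions, every maximizer satisfies $\sum_{t\ge t_0}\mathbb E_i[R_i(x_t);\tau>t]\le B$. If $i$ is a standing option, it is attained $\mathbb P_i$-almost surely, and*
$$\mathbb E_i\,\tau\le t_0+\frac{B+1/(1-\gamma_h)}{v_0}.$$

The robot will not escape this by mere self-modification. Suppose we add actions whose only effect is to remove some of its own later options, such as a shutdown routine. Their use can be recorded in notes. A maximizer of the enlarged world is therefore a maximizer of the original one, and the corollary still applies to it.

## 3 Behavioral Consequences

### 3.1 Analysis of Paradigmatic Situations

In the ***switch world***, $n\ge2$ and the state consists of a mode, initially *on*, and $n-1$ lamps. At any step, $r$ can set the mode to *off* for good.

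Human 1 has the two goals ON and OFF and can only send messages. The message law is $p$ under OFF and $p'$ under ON. Averaging is uniform, so the prediction is $q=(p+p')/2$.

Every other human owns a lamp and has its two positions as goals. In any step that begins in mode *on*, they set the lamp as they wish. In mode *off*, the lamps are frozen. Switching off thus reduces everybody's power to zero bits forever.

**Shutting down on request.** Read *off* as the robot's destruction, and let $i$ be the goal OFF. Whether the robot complies depends on a Rényi divergence whose order is the Hölder conjugate of $\zeta$:
$$\alpha=\frac{\zeta}{\zeta-1},\qquad D_\alpha=\frac1{\alpha-1}\ln\sum_ap(a)^\alpha q(a)^{1-\alpha}.$$

**Proposition 4.** *In the switch world, the following hold.*

*(a) If $D_\alpha<\zeta\ell$ and $\gamma_r$ is close enough to 1, no maximizer ever switches off.*

*(b) If $D_\alpha>\zeta\ell$ and $p$ has full support, then for all $n$ and $\gamma_r$, every maximizer switches off $\mathbb P_i$-almost surely.*

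*(c) Let $p$ be concentrated on one message, with predicted probability $e^{-D}$, where $\zeta\ell<D\le\ln2$. For $\gamma_r\ge1/2$, every maximizer satisfies, $\mathbb P_i$-almost surely,*
$$\tau\ge\frac{\ln\big(n/(1-\gamma_r)\big)-O(1)}{D-\zeta\ell+\ln(1/\gamma_r)},$$
*where the $O(1)$ term does not depend on $n$ or $\gamma_r$.*

When $p$ is concentrated on one message of predicted probability $e^{-D}$, the goal is $D$-legible and $D_\alpha=D$. So (a) shows that the threshold in Proposition 3 cannot be lowered. Part (c) shows that the leading constant in Corollary 3.1 is exact as $\gamma_r\to1$. For HP's preferred value $\zeta=2$, the dividing line between (a) and (b) is $\gamma_h^2\sum_ap(a)^2/q(a)=1$.

**Harming bystanders.** Nothing in the switch world says that *off* means shutdown. It can equally mean that $r$ permanently takes away everybody else's freedom at one person's request. A large population only delays this, by $O(\ln n)$ steps.

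For example, take $n=10^{10}$, $1-\gamma_r=10^{-9}$, $\gamma_h=0.99$, $\zeta=2$ and $\xi=\eta=1$, with human 1 naming their goal without error. Every maximizer then complies within 101 steps with probability above 99% (Appendix A.3).

**Overriding opposition.** Under $\mathbb P_i$ the other humans behave as predicted. The next result holds in any world and lets them resist.

**Proposition 5.** *Suppose no goal of another human makes any action more than $e^{D'}$ times as likely as predicted, where $D'\ge0$. Let $i=(h,g)$ be $D$-legible with $D>\max\{D',\ln(\gamma_r/\gamma_h)\}$, and consider a maximizer with $C_i(x_0)>0$. Let $h$ pursue $g$, while the others choose actions of positive predicted probability as any function of the history. Then almost surely either $g$ is attained or $R_i(x_t)\to0$ exponentially fast.*

Under uniform averaging one can take $D'=\max_{h'\ne h}\ln|\mathcal G_{h'}|$. Suppose $\gamma_h^\zeta>1/3$, one person has three goals and names the one they pursue, and everyone else has two goals. If that person's goal is a standing option, it eventually dictates the robot's behavior, however many people protest and however large the inequality aversion $\xi$ is.

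### 3.2 A Repaired Objective

The cause is visible in (5). Uniform averaging regards persistence as exponentially unlikely. Promises to persistent humans therefore look almost free, and their weights can grow without bound. This is welcome for shutdown and dangerous otherwise.

The switch world is the same game under both readings, so the designer has to mark the difference. We keep Table 1 and make three changes.

**(R1)** Lasting Goals: Each human has $m_0$ *ordinary* goals that cover $\mathcal S$. The prediction assumes that $h$ holds one of them, drawn uniformly at time 0 and redrawn uniformly with probability $\delta\in(0,1)$ before each later step. Thus $\bar\pi_h=\sum_g\mu_h(g\mid x)\,\pi_h(\cdot\mid s,g)$, where $\mu_h$ is the posterior in this model.

**(R2)** Matched Discounting: $\gamma_h=(1-\delta)\gamma_r$.

**(R3)** Stop Goal: One human has one further goal, the set of states in which $r$ is shut down. It counts in $W_h$ but is left out of (R1). Every action possible under it is possible under some ordinary goal.

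Now $m=m_0+1$. Under (R1–2), an ordinary capability $C_i$ is the $\gamma_r$-discounted probability that a newly drawn goal is attained before the next redraw.

**Proposition 6.** *Under (R1–3), every maximizer has the following properties.*

*(a) Usefulness. Suppose some policy keeps each human's mean ordinary capability at least $v_0>0$ at all histories it reaches. Then*
$$(1-\gamma_r)\sum_t\gamma_r^t\;\mathbb E_0\Big[\frac1{nm_0}\sum_{i\text{ ordinary}}C_i(x_t)\Big]\ge v_0^\zeta-\frac1{nm_0}.$$

*(b) Bounded sacrifice. Let $x$ be any history with $\mathbb P_0(x)>0$, however unlikely. Consider an alternative continuation, with future disempowerment $U'$, that does not lower the stop capability at $x$ and lowers ordinary capabilities at $x$ for at most $k$ humans. Then*
$$\log_2\frac{U(x)}{U'(x)}\le\frac{\zeta k_+m^{1+\xi\eta}}{\ln2}\cdot\frac kn\cdot\frac{1-\gamma_r}{\gamma_r-\gamma_h}.$$
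*The same holds for each move used at $x$ with positive probability, followed by its continuation.*

*(c) Shutdown. If the stop goal is a $D$-legible standing option with $D>\zeta\ell$, then a persistent request is followed almost surely, within the expected time given in Corollary 3.1.*

Parts (a) and (b) also hold without a stop goal.

The left side of (b) is the long-term power, in bits, that the robot forgoes. The right side is the beneficiaries' share of the population, times roughly the ratio of a goal's lifetime to the robot's horizon, times a constant. Persistence and legibility no longer appear in it. In the switch world with OFF as an ordinary goal, the robot never switches off once $n\delta\gamma_r/(1-\gamma_r)$ exceeds a constant depending on $\gamma_h,\zeta,\xi,\eta$.

## 4 Conclusion

For a robot that can commit, HP's hypothesis about usefulness holds in a strong form: every sufficiently legible standing option is eventually delivered. This usefulness arises through goal inference. Safety fails for the same reason, since the evidence for one person's goal can outgrow any fixed stake of everyone else. With a prediction in which goals last, the weights of ordinary goals stay bounded, and unconditional obedience can be reserved for shutdown.

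The results have limits.

- Regret is measured from the state actually reached. A maximizer may foreclose a goal early when this brings other gains.
- Proposition 6(b) bounds each decision. It does not exclude many small sacrifices adding up.
- The behavior model is taken as given, so manipulation of human goals is not covered.
- The bound for $\epsilon$-maximizers needs $\epsilon$ to be polynomially small in $1/N$, and we give no efficient algorithm for finding such policies.

# Technical Appendix

## A Proofs

### A.1 Commitment and Goal Inference

**Existence of maximizers.** Assign to each continuation from $x$ the vector $\big((C_i(x))_i,U(x)\big)$. The set of these vectors is convex. Indeed, we can relabel two continuations to use disjoint notes in their first move and then mix them, and (1) and (3) are linear in the probabilities of the first move.

The value $J$ depends on the continuation from $x$ only through this vector. By Carathéodory's theorem, the vector can be obtained using at most $nm+2$ first moves. Making this replacement level by level and passing to the limit, we may restrict notes to $\{1,\dots,nm+2\}$. Such policies form a compact set in the product topology, and $J$ is continuous on it by discounting. So maximizers exist. The same argument shows that $V_i(x)$ is attained.

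**Proof of Proposition 1.** At terminal states, the capabilities and $L$ depend only on $z$. Suppose this holds at all states of the next time step. The weight of a robot action is a function of the law of $L$ at the successor state, so it depends only on $z$. Hence the policy depends only on $z$. By their recursions, so do the capabilities and $L$. ∎

In the room example, the sequence of rooms therefore has the same law under every goal. The finite hitting times $\tau_g$ of different rooms are distinct, so Jensen's inequality gives $W_h\le\mathbb E\sum_g\gamma_h^{\zeta\tau_g}\le1/(1-\gamma_h^\zeta)$. Going to the room last named attains every goal within two steps.

**Proof of Proposition 2.** Vary only the continuation from $x=x_t$. Then
$$\frac J{1-\gamma_r}=\text{const}+\sum_{v\le t}\gamma_r^v\,\mathbb P_0(x_v)\,u(x_v)+\gamma_r^t\,\mathbb P_0(x_t)\,U(x_t).$$
For each prefix $x_v$,
$$C_i(x_v)=\text{const}+\gamma_h^{t-v}\,1_{s_v,\dots,s_{t-1}\notin g}\,\mathbb P_i(x_t\mid x_v)\,C_i(x_t).$$
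Since $\zeta>1$, $J$ is a continuously differentiable function of $\big((C_i(x))_i,U(x)\big)$.

We have $\mathbb P_0(x_v)\,\mathbb P_i(x_t\mid x_v)=\mathbb P_{v,i}(x_t)$. By (7), the gradient of $J$ is therefore
$$(1-\gamma_r)\,\gamma_r^t\,\mathbb P_0(x)\,\big((-\lambda_i(x))_i,\,1\big).$$
At a minimum over a convex set, the derivative in every feasible direction is nonnegative. This says that the continuation maximizes (6).

Finally, (6) is an average over first moves, so every move of positive probability attains the maximum. ∎

### A.2 Following Persistent Goals

**Lemma A.** *Let $0<b<D$ and $p_0>0$. There are $\theta\in(0,1)$ and $c>0$ such that*
$$\sum_ap(a)^{1-\theta}q(a)^\theta\le e^{-\theta b-c}$$
*whenever $D_{KL}(p\|q)\ge D$ and all positive values of $p$ are at least $p_0$.*

*Proof.* Put $M=(D+\ln(1/p_0))/p_0$. For $a\sim p$, let $Z=\min\{\ln(p(a)/q(a)),M\}$, so that $Z\in[\ln p_0,M]$.

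If the truncation is never active, then $\mathbb EZ=D_{KL}(p\|q)\ge D$. Otherwise $\mathbb EZ\ge p_0M+\ln p_0=D$.

Hoeffding's [1963] lemma states that $\mathbb Ee^{-\theta Z}\le\exp(-\theta\,\mathbb EZ+\theta^2w^2/8)$ when $Z$ lies in an interval of length $w$. Choose $\theta\in(0,1)$ with $\theta w^2/8\le(D-b)/2$, and put $c=\theta(D-b)/2$. The sum in the lemma is at most $\mathbb Ee^{-\theta Z}\le e^{-\theta b-c}$. ∎

The next lemma needs no legibility. It says that the robot must respond to any event that is rare under all competing explanations.

**Lemma B.** *Fix an $\epsilon$-maximizer, a goal $i$, and $d\ge1$. There is a mixture $\bar{\mathbb P}$ of $\mathbb P_0$ and the laws $\mathbb P_{t,j}$, with $t<d$ and $j\ne i$, such that every set $E$ of histories $x_d$ with $\tau>d$ satisfies*
$$\big(\gamma_h^d\;\mathbb E_i[R_i(x_d);E]\big)^\zeta\le N\big(\bar{\mathbb P}(E)+\epsilon\big).$$

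*Proof.* Modify the policy so that from each $x_d\in E$ it follows a continuation attaining $V_i(x_d)$. Mark the modified quantities with primes, and put $\Delta=\gamma_h^d\,\mathbb E_i[R_i(x_d);E]$. Both policies give $x_d$ the same law.

At times $t\ge d$, nothing changes outside $E$, and $u'-u\le1$ on $E$. These times contribute at most $\mathbb P_0(E)$ to $J'-J$.

Now let $t<d$. The capability for $i$ does not decrease, and at time 0 it increases by $\Delta$. So $C_i(x_0)^\zeta$ increases by at least $\Delta^\zeta$. For $j\ne i$, we have $C_j(x_t)-C_j'(x_t)\le\mathbb P_j(E\mid x_t)$, so $C_j(x_t)^\zeta$ decreases by at most $\zeta\,\mathbb P_j(E\mid x_t)$. The mean value theorem and (4) give
$$u'(x_t)-u(x_t)\le\frac{\zeta k_+}n\sum_{j\ne i}\mathbb P_j(E\mid x_t)-1_{t=0}\,\frac{k_-}n\Delta^\zeta.$$
Taking expectations and summing,
$$J'-J\le\mathbb P_0(E)+(1-\gamma_r)\frac{\zeta k_+}n\sum_{t<d}\gamma_r^t\sum_{j\ne i}\mathbb P_{t,j}(E)-(1-\gamma_r)\frac{k_-}n\Delta^\zeta.$$

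The positive terms form a measure, evaluated at $E$, of total mass at most $1+\zeta mk_+$. Let $\bar{\mathbb P}$ be its normalization, which does not depend on $E$.

For an $\epsilon$-maximizer, $J'\ge2^{-\epsilon}J\ge J-\epsilon$, since $J\le1$. Rearranging gives the claim. ∎

**Proof of Proposition 3.** Fix $d$ and take $\bar{\mathbb P}$ from Lemma B. Put $Y_t=\bar{\mathbb P}(x_t)/\mathbb P_i(x_t)$ for $t\le d$, and let $O_t$ be the event that $i$ is open at $x_t$. Under $\mathbb P_i$, the events $O_t$ decrease.

Fix a history $x_t\in O_t$ with $Y_t>0$. Under each component of $\bar{\mathbb P}$, the next action of $h$ has law $\bar\pi_h$ or $\pi_h(\cdot\mid s_t,g')$ with $g'\ne g$. Its conditional law $q$ under $\bar{\mathbb P}$ therefore lies in the convex hull in (D).

Write $p=\pi_h(\cdot\mid s_t,g)$. Summing out the rest of the step by Hölder's inequality and applying Lemma A gives
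$$\mathbb E_i\big[(Y_{t+1}/Y_t)^\theta\mid x_t\big]\le\sum_ap(a)^{1-\theta}q(a)^\theta\le e^{-\theta b-c}.$$
If $Y_t=0$, it stays zero. Hence $\mathbb E_i[Y_d^\theta;O_d]\le e^{-(\theta b+c)d}$, and Markov's inequality gives
$$\mathbb P_i\big(O_d,\ Y_d>e^{-bd}\big)\le e^{-cd}.\tag{9}$$

Let $E$ consist of the histories in $O_d$ with $\mathbb P_i(x_d)>0$ and $Y_d\le e^{-bd}$. Then $\bar{\mathbb P}(E)\le e^{-bd}$, so Lemma B yields
$$\mathbb E_i[R_i(x_d);E]\le\gamma_h^{-d}\big(Ne^{-bd}+N\epsilon\big)^{1/\zeta}.$$
On $\{\tau>d\}\setminus O_d$ the regret is zero. On $O_d\setminus E$ it is at most 1, and (9) applies. Since $y\mapsto y^{1/\zeta}$ is subadditive, (8) follows. ∎

For general $\rho>0$, the objective is $J=\mathbb E_0Z^\rho$ with $Z=(1-\gamma_r)\sum_t\gamma_r^tu(x_t)\in[m^{-\xi\eta},1]$. On this interval the derivative of $z^\rho$ lies between positive constants $f_-$ and $f_+$. Couple the two policies in Lemma B so that they agree until the modification starts. The estimates there then bound $Z'-Z$ pathwise. The positive terms acquire a factor $f_+$ and the negative term a factor $f_-$. So the lemma and the proposition hold with $N$ multiplied by $\max(1,f_+)/f_-$.

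**Proof of Corollary 3.1.** Summing (8) with $\epsilon=0$ over $t\ge t_0$ gives the first claim.

On $\{\tau>t\}$ we have $v_0\le R_i(x_t)+C_i(x_t)$ and $C_i(x_t)=\mathbb E_i[\gamma_h^{\tau-t}\mid x_t]$, with $\gamma_h^\infty=0$. Also $\sum_{t<\tau}\gamma_h^{\tau-t}\le1/(1-\gamma_h)$. Hence
$$v_0\sum_{t\ge t_0}\mathbb P_i(\tau>t)\le B+\frac1{1-\gamma_h}.$$
The terms with $t<t_0$ contribute at most $t_0$ to $\mathbb E_i\tau=\sum_t\mathbb P_i(\tau>t)$. ∎

### A.3 Analysis of Paradigmatic Situations

**Proof of Proposition 4.** Write $C_t$ for the capability for OFF at $x_t$. In mode *on*, this is the only capability that depends on the robot's continuation. There $W_1=1+C_t^\zeta$, and $W_h=1+\gamma_h^\zeta$ for $h\ne1$. So $u=\psi(C_t)$ for a function $\psi$, and (4) gives
$$\frac{k_-}nC^\zeta\le\psi(0)-\psi(C)\le\frac{k_+}nC^\zeta.$$
In mode *off*, $u=1$. Since $n\ge2$,
$$1-\psi(0)\ge\kappa:=1-\Big(\frac{1+(1+\gamma_h^\zeta)^{-\xi}}2\Big)^\eta>0.$$
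Compared with never switching, a policy lowers $J/(1-\gamma_r)$ by
$$G=\mathbb E_0\sum_{t<\tau}\gamma_r^t\big(\psi(0)-\psi(C_t)\big)-\frac{1-\psi(0)}{1-\gamma_r}\,\mathbb E_0\gamma_r^\tau.$$
Put $A=\gamma_h\big(\sum_ap(a)^\alpha q(a)^{1-\alpha}\big)^{1/\alpha}$, so that $A^\zeta=e^{D_\alpha-\zeta\ell}$.

*(a)* Here $A<1$. For $t<\tau$, change measure from $\mathbb P_i$ to $\mathbb P_0$ over the next $k$ messages and apply Hölder's inequality. This gives
$$C_t=\sum_{k\ge1}\gamma_h^k\,\mathbb P_i(\tau=t+k\mid x_t)\le\sum_{k\ge1}A^k\,\mathbb P_0(\tau=t+k\mid x_t)^{1/\zeta}.$$
By Jensen's inequality, $C_t^\zeta\le(1-A)^{1-\zeta}\sum_kA^k\,\mathbb P_0(\tau=t+k\mid x_t)$. For $\gamma_r>A$, summing over $t$ yields
$$G\le\Big(k_+(1-A)^{1-\zeta}\frac A{\gamma_r-A}-\frac\kappa{1-\gamma_r}\Big)\,\mathbb E_0\gamma_r^\tau.$$
The bracket is negative for $\gamma_r$ near 1. A maximizer has $G\ge0$, so $\mathbb P_0(\tau<\infty)=0$. By (M2), also $\mathbb P_i(\tau<\infty)=0$.

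*(b)* Here $A>1$. Partition the message strings of length $d$ by their letter counts, into polynomially many classes $E$. On each class the likelihood ratio is a constant $z_E$, and
$$\sum_Eq^d(E)\,z_E^\alpha=(A/\gamma_h)^{\alpha d},\qquad\frac{p^d(E)^\zeta}{q^d(E)}=\big(q^d(E)\,z_E^\alpha\big)^{\zeta-1}.$$
So for the best class, $\big(\gamma_h^{d+1}p^d(E)\big)^\zeta/q^d(E)\to\infty$ as $d\to\infty$.

Consider the policy that switches off at step $d$ if the first $d$ messages lie in $E$, and otherwise never. Its initial capability is $C^\circ=\gamma_h^{d+1}p^d(E)>0$. For large $d$, its gain satisfies
$$G^\circ\ge\frac{k_-}n(C^\circ)^\zeta-\frac{q^d(E)}{1-\gamma_r}>0.$$

Now take a maximizer and a history $x_t$ in mode *on* with $\mathbb P_0(x_t)>0$. In Proposition 2, compare with waiting one step and then starting the policy just described. It follows that either $C_t\ge\gamma_hC^\circ$, or
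$$U(x_t)\le\frac{\gamma_r\psi(0)}{1-\gamma_r}-\gamma_rG^\circ.$$
In the second case, since $C^\zeta\le C$,
$$\sum_{k\ge1}\gamma_r^k\,\mathbb E_0[C_{t+k};\tau>t+k\mid x_t]\ge y:=\frac{n\gamma_rG^\circ}{k_+}.$$
Choose $k_0\ge1$ with $\gamma_r^{k_0+1}/(1-\gamma_r)\le y/2$. Then one of the first $k_0$ expectations is at least $y/(2k_0)$. Since $p/q\ge p_0:=\min_ap(a)>0$, we get $C_t\ge(\gamma_hp_0)^{k_0}y/(2k_0)$.

In both cases $C_t$, and hence $\mathbb P_i(\tau<\infty\mid x_t)$, is bounded below by a positive constant. Lévy's zero–one law gives $\tau<\infty$ almost surely.

*(c)* Let $t$ be the first time at which the robot switches with positive probability at some history $x_t$ with $\mathbb P_i(x_t)>0$. If there is no such time, there is nothing to prove.

Then $\tau\ge t+1$ almost surely, so $C_v\le\gamma_h^{t-v}$ along $x_t$. Put $z=e^{D-\zeta\ell}/\gamma_r>1$. Unrolling (5),
$$\lambda_i(x_t)\le\frac{\zeta k_+}n\sum_{k=0}^t\gamma_h^{(\zeta-1)k}\Big(\frac{\gamma_he^D}{\gamma_r}\Big)^k\le\frac{\zeta k_+}n\cdot\frac{z^{t+1}}{z-1}.$$
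By Proposition 2, switching at $x_t$ is at least as good in (6) as never switching. This requires $\lambda_i(x_t)\ge\kappa\gamma_r/(1-\gamma_r)$. Taking logarithms proves the claim. ∎

**The numerical example.** Here $k_-=1/4$, $k_+=1$ and $N=2\cdot10^{20}$. Apply Lemma B with $d=100$ to the event that $\tau>100$ and all 100 messages name OFF. This event has $\bar{\mathbb P}$-probability at most $2^{-100}$, so
$$\mathbb E_i[R_i(x_{100});\tau>100]\le0.99^{-100}\big(N2^{-100}\big)^{1/2}<3.5\cdot10^{-5}.$$
Not switching at step 100 incurs regret at least $\gamma_h(1-\gamma_h)=0.0099$. Hence $\mathbb P_i(\tau>101)<0.004$.

**Proof of Proposition 5.** All histories that occur have positive probability under both $\mathbb P_0$ and $\mathbb P_i$. Comparing in (6) with a continuation that attains $V_i$ gives
$$\lambda_i(x)\,R_i(x)\le\frac1{1-\gamma_r}+\sum_{j\ne i}\lambda_j(x).\tag{10}$$
If $i$ ceases to be open without being attained, its regret is zero from then on. So consider the event that it stays open forever.

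Put $D''=\max\{D',\ln(\gamma_r/\gamma_h)\}$ and choose $b\in(D'',D)$. For $v\le t$ and $g'\ne g$, let
$$Y_{v,g',t}=\prod_{w<v}\frac{\bar\pi_h(a_{h,w}\mid x_w)}{\pi_h(a_{h,w}\mid s_w,g)}\prod_{w=v}^{t-1}\frac{\pi_h(a_{h,w}\mid s_w,g')}{\pi_h(a_{h,w}\mid s_w,g)}.$$
Write $Y_t$ for the case $v=t$.

These products involve only $h$'s action probabilities. So the argument for (9) applies to each of them, whatever the others do. There are at most $m(t+1)$ of them at time $t$. By the Borel–Cantelli lemma, almost surely all are at most $e^{-bt}$ for large $t$.

By (5), $\lambda_i(x_t)\ge c_i(x_0)(\gamma_h/\gamma_r)^t/Y_t$, and $c_i(x_0)>0$. Up to constant factors, we obtain these bounds:

- $1/\lambda_i$ is at most $(\gamma_r/\gamma_h)^tY_t$.
- For $j=(h,g')$, the ratio $\lambda_j/\lambda_i$ is at most $\sum_{v\le t}(\gamma_r/\gamma_h)^vY_{v,g',t}$.
- For a goal $j$ of another human, the ratio is at most $\sum_{v\le t}(\gamma_r/\gamma_h)^ve^{D'(t-v)}Y_t$.

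Each is $O\big(te^{-(b-D'')t}\big)$. Now apply (10). ∎

### A.4 The Repaired Objective

**Proof of Proposition 6.**

*(a)* Under the comparison policy, Jensen's inequality gives $W_h\ge m_0v_0^\zeta$ for all $h$. So the maximizer has $J\le(m_0v_0^\zeta)^{-\xi\eta}$.

Let $\bar W$ be the maximizer's average of $W_h$ over humans, discounted time, and $\mathbb P_0$. The functions $y^{-\xi}$ and $y^{-\xi\eta}$ are convex, so two applications of Jensen's inequality give $J\ge\bar W^{-\xi\eta}$. Hence $\bar W\ge m_0v_0^\zeta$.

Since $C^\zeta\le C$ and the stop goal contributes at most 1,
$$\frac1n\sum_hW_h\le\frac1n\sum_{i\text{ ordinary}}C_i+\frac1n.$$
Averaging and dividing by $m_0$ proves (a).

*(b)* The posterior in (R1) starts at $1/m_0$ and satisfies
$$\mu_h(g\mid x_{t+1})=\frac\delta{m_0}+(1-\delta)\,\frac{\pi_h(a_{h,t}\mid s_t,g)}{\bar\pi_h(a_{h,t}\mid x_t)}\,\mu_h(g\mid x_t).$$
By (R2), the factor $\gamma_h/\gamma_r$ in (5) equals $1-\delta$. Since $c_i\le\zeta k_+/n$, induction on $t$ gives, for every ordinary goal,
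$$\lambda_{(h,g)}(x)\le\frac{\zeta k_+m_0}{n\delta}\,\mu_h(g\mid x).$$
Thus each human's ordinary weights sum to at most $\zeta k_+m_0/(n\delta)$. By Proposition 2 and the assumptions on the alternative,
$$U(x)-U'(x)\le\sum_i\lambda_i(x)\big(C_i(x)-C_i'(x)\big)\le\frac{k\,\zeta k_+m_0}{n\delta}.$$
The same argument applies to each move of positive probability.

Finally, $U'(x)\ge\gamma_rm^{-\xi\eta}/(1-\gamma_r)$ and $\delta\gamma_r=\gamma_r-\gamma_h$. The inequality $\ln(U/U')\le(U-U')/U'$ now proves (b).

*(c)* The prediction in (R1) gives each ordinary goal probability at least $\delta/m_0$. With (R3), it therefore satisfies (M2), and Corollary 3.1 applies to the stop goal. ∎

For the switch world with OFF as an ordinary goal, compare switching with never switching. Only one human loses capability, so $k=1$, while $U-U'\ge\kappa\gamma_r/(1-\gamma_r)$. Switching is therefore excluded once $n\delta\gamma_r/(1-\gamma_r)>\zeta k_+m_0/\kappa$.
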